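# ON THE GREATEST NUMBER OF TESTS THAT CAUCHY'S MINIMAX METHOD CAN REQUIRE, DETERMINED ASYMPTOTICALLY FOR EVERY FIXED EVEN NUMBER OF ELEMENTS

Claude

*Autonomous unpublished manuscript*

Let $p$ unknown elements $x_1,\dots,x_p$ be determined from $n$ observations, whose errors are

$$e_i=a_i+b_{i1}x_1+\dots+b_{ip}x_p\qquad(1\le i\le n).$$

We assume throughout that the matrix $(b_{ij})$ has rank $p$. The problem is to minimize

$$f(x)=\max(e_1,\dots,e_n,-e_1,\dots,-e_n).$$

Write $y=x_p$, and let $g(y)$ be the least value of $f$ for a given $y$. This function is convex and piecewise linear. Cauchy's method,¹ stated for any $p$, is as follows.

1° Put $y=0$ and solve the problem in the other $p-1$ elements.

2° If $g$ decreases on one side of $0$, move $y$ to that side, adjusting the other elements so that $f=g(y)$.

3° At each change of slope of $g$, test whether the minimum has been reached. If it has not, continue.

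The *tests* are thus the breakpoints of $g$ met in 3°. As in Cauchy's note, the preliminary work of 1° is not counted.

Let $M$ be the number of those polynomials $\pm e_i$ which equal $f$ at some point. Cauchy's Theorem X says that two elements never require more than $2M$ tests. His proof counts all the vertices of the polyhedron

$$E=\{(x,z):z\ge f(x)\}.$$

For $p=2k$, the same argument with McMullen's upper bound theorem² gives about $2M^k/k!$. The method, however, visits only vertices on the outline of one plane projection of $E$. The best earlier examples known to me, those of Amenta and Ziegler,³ give at most about $2(M/k)^k$ such vertices. The two estimates differ by the factor $k^k/k!$, which is $2$ for four elements and grows exponentially with $k$.

We close this gap. Let $t_p(M)$ be the greatest number of tests over all problems with $p$ elements in which at most $M$ polynomials attain the value $f$. We shall prove that, for each fixed $k$ and $M\to\infty$,

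$$t_{2k}(M)=\frac{2}{k!}\,M^k+O\big(M^{k-1/k}\big).$$

This is the asymptotically exact form of Cauchy's theorem for every even number of elements. The new part is the lower bound for $k\ge2$. For an odd number $p\ge3$ of elements I do not determine the constant, but for $p=3$ we shall raise the lower bound from $M^2/4$ to $M^2/3$ asymptotically, the upper bound being $M^2/2$.

A *shadow* of a polytope will mean a polygon which is its image under an affine map. If a point of the polytope is the only minimizer of some affine function of the two shadow coordinates, then its image is a vertex of the shadow, and no other point has that image. All our shadow vertices will be obtained in this way. Theorem I reduces the question to shadows, Theorems II to VI construct them, and Theorem VII concludes.

**THEOREM I.** — *Suppose that a $(p+1)$-dimensional polytope with at most $N$ facets has a shadow with $s$ vertices. Then some problem with $p$ elements, $N+p$ observations and $M\le N+2p$ requires at least $s-1$ tests. This remains true after any sufficiently small change of its coefficients.*

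*Demonstration.* — Choose coordinates $(x',y,y')$, with $x'\in\mathbb R^{p-1}$, in which the shadow is the projection on the plane of $(y,y')$. We may arrange that the origin is interior to the polytope, that one vertex of the shadow has $y'<0$, and that the other $s-1$ have $y'>0$.

Write the polytope as $\ell_j\le1$ $(1\le j\le N)$, with linear forms $\ell_j$, repeated if necessary. Its gauge is $\max_j\ell_j$, and the minimum of this over $x'$ is the gauge of the shadow. On the line $y'=1$ the latter has $s-1$ breakpoints. For $x=(x',y)$ put

$$\psi_j(x)=\ell_j(x',y-y_0,1)-\kappa y,\qquad \gamma(y)=\min_{x'}\max_j\psi_j(x',y).$$

For large $y_0$ and $\kappa$, the function $\gamma$ is strictly decreasing and its $s-1$ breakpoints lie in an interval $(0,Y)$.

Let $\|x\|$ be the maximum norm, and choose $K>1$ so that $|\psi_j(x)|\le(K-1)(1+\|x\|)$ for all $j$ and $x$. For $C\ge K$, take the observations

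$$e_j=C+\psi_j\quad(1\le j\le N),\qquad e_{N+i}=Kx_i\quad(1\le i\le p).$$

For $j\le N$ we have

$$-e_j(x)\le K\|x\|-(1+\|x\|)\le f(x)-(1+\|x\|).\tag{1}$$

These $N$ polynomials never equal $f$, so $M\le N+2p$.

For $0\le y\le Y$ the minimizers defining $\gamma(y)$ lie in a bounded set. If $C$ is large, then $f=C+\max\psi_j$ on that set, while $f\ge C+\max\psi_j$ everywhere. Hence $g=C+\gamma$ on $[0,Y]$, and the method meets all $s-1$ breakpoints.

A small change of the coefficients alters each $e_i$ by at most a small multiple of $1+\|x\|$. By (1), the bound on $M$ persists. Since $f\ge K\|x\|$, the function $g$ changes uniformly little on $[0,Y]$. It therefore keeps a breakpoint near each of the former ones, and still decreases beyond the last of them. QED

*Remark.* — The examples can thus be taken in general position, so the lower bounds do not depend on any convention for ties.

We now describe the principal construction.⁴ Fix integers $k\ge1$, $r\ge k$ and $h\ge2$, and let

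$$U=\{\pm1,\dots,\pm h\},\qquad u^*=(-1)^u u.$$

The map $u\mapsto u^*$ is an involution of $U$. There are $2h-2$ pairs $\{\alpha,\alpha+1\}$ in $U$. The two members of such a pair have the same sign, and their images under $*$ have opposite signs. Put $u_l=u$ for odd $l$ and $u_l=u^*$ for even $l$, so that $u_{l-1}=(u_l)^*$ and $u_l^2=u^2$. Define

$$m_{2l}(u)=u^{2l},\qquad m_{2l-1}(u)=u^{2l-2}u_l .$$

Take the scales $T_1=\tau$ and $T_{i+1}=\exp T_i$. In Theorems II to IV all limits refer to $\tau\to\infty$, with $k,r,h$ fixed. In particular,

$$T_i=T_j^{\,o(1)}\qquad(i<j).\tag{2}$$

Let $c_0,\dots,c_{2k-1}$ be coordinates in $\mathbb R^{2k}$, and put $c_{2k}=1$. Let $P$ be the polyhedron defined by the $2hr$ inequalities

$$A_{i,u}(c)=\sum_{q=0}^{2k}m_q(u)\,T_i^{\,q}\,c_q\ \ge0\qquad(1\le i\le r,\ u\in U).$$

A *selection* $\sigma$ consists of a sequence $I=(i_1<\dots<i_k)$ in $\{1,\dots,r\}$ and, for each $l=1,\dots,k$, a pair $\{\alpha_l,\alpha_l+1\}\subset U$. The number of selections is

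$$\binom rk(2h-2)^k .$$

Given a selection, write $S_l=T_{i_l}$, and let $U_l$ consist of the two $u\in U$ with $u_l\in\{\alpha_l,\alpha_l+1\}$. The $2k$ forms $A_{i_l,u}$ with $u\in U_l$ will be called *selected*.

**THEOREM II.** — *For large $\tau$ and every selection $\sigma$, the selected forms vanish together at exactly one point $c^\sigma$, and every other form $A_{i,u}$ is positive there. The coordinates of $c^\sigma$ with even index are positive, and*

$$c^\sigma_{2l-2}/c^\sigma_{2l}\sim\alpha_l(\alpha_l+1)\,S_l^2\qquad(1\le l\le k).\tag{3}$$

*Demonstration.* — Define $R_{2k}=1$ and $R_{q-1}=S_{\lceil q/2\rceil}R_q$, and substitute $c_q=R_qw_q$. The coefficient of $w_q$ in $A_{i,u}$ is $m_q(u)R_qT_i^q$, and

$$\frac{R_qT_i^{\,q}}{R_{q-1}T_i^{\,q-1}}=\frac{T_i}{S_{\lceil q/2\rceil}} .$$

This ratio tends to $\infty$, equals $1$, or tends to $0$, according as $i$ is greater than, equal to, or less than $i_{\lceil q/2\rceil}$.

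Divide $A_{i,u}$ by $\max_qR_qT_i^q$. If $i=i_l$, the result tends, coefficient by coefficient, to

$$u^{2l-2}\big(w_{2l-2}+u_lw_{2l-1}+u_l^2w_{2l}\big).\tag{4}$$

If $i\notin I$ and exactly $l$ terms of $I$ are less than $i$, it tends to

$$u^{2l}w_{2l}.\tag{5}$$

The limits of the selected equations say that, identically in $t$,

$$w_{2l-2}+w_{2l-1}t+w_{2l}t^2=w_{2l}(t-\alpha_l)(t-\alpha_l-1)\qquad(1\le l\le k).$$

Starting from $w_{2k}=1$, these determine all the $w_q$ uniquely. They give $w_{2l-2}=\alpha_l(\alpha_l+1)w_{2l}>0$. The limiting square system is thus nonsingular. For large $\tau$ the actual system is also nonsingular, and its solution tends to this one. This proves (3) and the positivity of the even coordinates.

At the limiting solution, (5) is positive. So is (4) for $u\notin U_l$, because $u_l$ is then an integer different from $\alpha_l$ and $\alpha_l+1$. The unselected forms are therefore positive at $c^\sigma$ for large $\tau$. There are finitely many selections, so one threshold for $\tau$ serves for all. QED

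To each sequence $I$ we now attach an affine function $\varphi_I=\varphi_I^{(k)}$, defined by

$$\varphi_I^{(1)}=c_0,\qquad
\varphi_I^{(l)}=T_{i_l}\,c_{2l-2}-T_{i_l}^2\,c_{2l}+T_{i_l}^{-1/2}\,\varphi_I^{(l-1)}\quad(2\le l\le k).\tag{6}$$

It does not depend on $i_1$, so there are at most $\binom{r-1}{k-1}$ distinct functions $\varphi_I$.

**THEOREM III.** — *For large $\tau$ and every selection $\sigma$ with sequence $I$, there is a real number $\theta_\sigma$ such that $c^\sigma$ is the only minimizer of $\varphi_I+\theta_\sigma c_{2k-1}$ on $P$.*

*Demonstration.* — Write $\varphi_I=\sum_{l=0}^k\delta_lc_{2l}$ and $G_l=\prod_{j>l}S_j^{-1/2}$. By (6),

$$\varphi_I=G_1c_0+\sum_{l=2}^kG_l\big(S_lc_{2l-2}-S_l^2c_{2l}\big).$$

Thus $\delta_0=G_1$ and, by (2), $\delta_{l-1}\sim G_lS_l$ for $2\le l\le k$. It follows that $\delta_0,\dots,\delta_{k-1}$ are positive for large $\tau$, and that

$$\delta_l/\delta_{l-1}=S_{l+1}^{\,3/2+o(1)}\qquad(1\le l\le k-1).\tag{7}$$

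We seek positive numbers $\mu_{l,u}$ such that

$$\Lambda=\sum_{l=1}^k\ \sum_{u\in U_l}\delta_{l-1}S_l^{\,2-2l}\,\mu_{l,u}\,A_{i_l,u}$$

has the same coefficients of $c_0,\dots,c_{2k-2}$ as $\varphi_I$. Put $\omega_l(q)=\delta_{l-1}S_l^{\,q-2l+2}$. The conditions are, for $0\le q\le2k-2$,

$$\sum_{l=1}^k\omega_l(q)\sum_{u\in U_l}\mu_{l,u}\,m_q(u)=
\begin{cases}\delta_{q/2}&q\text{ even},\\0&q\text{ odd}.\end{cases}\tag{8}$$

We also require the two numbers $\mu_{1,u}$ to be equal. This makes $2k$ equations in $2k$ unknowns.

By (2) and (7),

$$\omega_{j+1}(q)/\omega_j(q)=S_{j+1}^{\,q-2j+3/2+o(1)},$$

which tends to $\infty$ for $q\ge2j-1$ and to $0$ for $q\le2j-2$. Hence, when $q$ is $2l-3$ or $2l-2$, every $\omega_j(q)$ with $j\ne l$ is negligible beside $\omega_l(q)$. Divide equation (8) by this $\omega_l(q)$, and note that $\omega_l(2l-2)=\delta_{l-1}$. The equations tend to

$$\sum_{u\in U_l}\mu_{l,u}\,u^{2l-2}=1\quad(1\le l\le k),\qquad
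\sum_{u\in U_l}\mu_{l,u}\,u^{2l-4}u_{l-1}=0\quad(2\le l\le k).$$

With the added equation, this limit separates into $k$ systems in two unknowns. For $l=1$ both unknowns equal $1/2$. For $l\ge2$ the first equation has positive coefficients. The second has coefficients of opposite signs, since the two values of $u_{l-1}$ are $\alpha_l^*$ and $(\alpha_l+1)^*$. Each system is therefore nonsingular and has a positive solution. By continuity, (8) has a positive solution for large $\tau$.

For this solution, $\Lambda=\varphi_I+\theta_\sigma c_{2k-1}+\text{constant}$ for some $\theta_\sigma$. As a positive combination of all the selected forms, $\Lambda$ is nonnegative on $P$ and, by Theorem II, vanishes there exactly at $c^\sigma$. QED

Theorem III uses different projections for different sequences $I$. The next theorem allows us to combine them.

**THEOREM IV.** — *For large $\tau$, every selection $\sigma$ with sequence $I$, and every sequence $J=(j_1<\dots<j_k)$ in $\{1,\dots,r\}$,*

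$$\varphi_J(c^\sigma)\le\varphi_I(c^\sigma).$$

*Demonstration.* — If $I$ and $J$ agree in positions $2,\dots,k$, the two functions coincide. Otherwise let $l\ge2$ be the last position in which they differ. By (6), $\varphi_I-\varphi_J$ is a positive multiple of $\varphi_I^{(l)}-\varphi_J^{(l)}$. All values below are taken at $c^\sigma$.

Let $T$ be the larger of $T_{i_l}$ and $T_{j_l}$. By (2), the smaller is $T^{o(1)}$, and so are all the scales in positions $1,\dots,l-1$ of either sequence. By (3), the coordinates $c_0,c_2,\dots,c_{2l-2}$ are at most $T^{o(1)}c_{2l-2}$. Consequently

$$|\varphi_I^{(l-1)}|+|\varphi_J^{(l-1)}|\le T^{o(1)}c_{2l-2}.$$

If $i_l>j_l$, then (3) gives $c_{2l}=O(T^{-2})\,c_{2l-2}$, and (6) gives

$$\varphi_I^{(l)}=(1+o(1))\,T\,c_{2l-2},\qquad|\varphi_J^{(l)}|\le T^{o(1)}c_{2l-2}.$$

If $i_l<j_l$, then (3) gives $c_{2l-2}=T^{o(1)}c_{2l}$, and (6) gives

$$\varphi_J^{(l)}=-(1+o(1))\,T^2c_{2l},\qquad|\varphi_I^{(l)}|\le T^{o(1)}c_{2l}.$$

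The even coordinates being positive, we have $\varphi_J^{(l)}<\varphi_I^{(l)}$ in both cases. QED

**THEOREM V.** — *Fix $k\ge1$. For all large $N$, some $(2k+1)$-dimensional polytope with at most $N$ facets has a shadow with at least*

$$\frac2{k!}N^k-O\big(N^{k-1/k}\big)$$

*vertices.*

*Demonstration.* — Given $r$ and $h$, fix $\tau$ so large that Theorems II, III and IV hold. Choose $H$ greater than all the numbers $\varphi_I(c^\sigma)$, and consider in $\mathbb R^{2k+1}$ the polyhedron

$$\{(c,z):\ c\in P,\quad|z|\le H-\varphi_J(c)\ \text{ for every }J\}.$$

For a selection $\sigma$ with sequence $I$ and a sign $\epsilon=\pm1$, Theorem IV shows that it contains the point

$$v_{\sigma,\epsilon}=\big(c^\sigma,\ \epsilon\,(H-\varphi_I(c^\sigma))\big).$$

These points are distinct, because different selections have different sets of vanishing forms. Intersect the polyhedron with a simplex containing all these points in its interior, and call the result $Q$. By Theorem II, $P$ has interior points arbitrarily near $c^\sigma$, so $Q$ is a polytope of dimension $2k+1$. Its number of facets is at most

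$$2hr+2\binom{r-1}{k-1}+2k+2.\tag{9}$$

At every point $(c,z)$ of $Q$ we have

$$\theta_\sigma c_{2k-1}-\epsilon z\ \ge\ \theta_\sigma c_{2k-1}+\varphi_I(c)-H\ \ge\ \theta_\sigma c^\sigma_{2k-1}+\varphi_I(c^\sigma)-H .$$

By Theorem III, both inequalities are equalities exactly at $v_{\sigma,\epsilon}$. Hence the shadow of $Q$ on the plane of $(c_{2k-1},z)$ has at least

$$2\binom rk(2h-2)^k\tag{10}$$

vertices.

Take $r=1$ if $k=1$, and $r=\lceil N^{1/k}\rceil$ if $k\ge2$. Let $h$ be the largest integer for which (9) is at most $N$. Both $r$ and $\binom{r-1}{k-1}$ are $O(N^{1-1/k})$, so

$$r(2h-2)=N-O(N^{1-1/k}),\qquad\binom rk=\frac{r^k}{k!}\big(1-O(N^{-1/k})\big).$$

Substitution in (10) gives the assertion. QED

*Geometric interpretation.* — In each fixed odd dimension, as $N\to\infty$, a plane shadow of a polytope with $N$ facets can have asymptotically as many vertices as any polytope of that dimension with $N$ facets.

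*Remark.* — The coordinate $z$ is what unites the functions $\varphi_I$, and in even dimension no such spare coordinate is available. In dimension four, a variant still improves on the earlier examples.

**THEOREM VI.** — *For all large $N$, some four-dimensional polytope with at most $N$ facets has a shadow with at least $N^2/3-O(N^{3/2})$ vertices.*

*Demonstration.* — Use coordinates $c_0,\dots,c_3$, with $c_4=1$, and the scales $T_1,\dots,T_{2r}$. Require the following forms to be nonnegative:

$$B_{i,u}=\sum_{q=0}^4(T_iu)^qc_q\qquad(1\le i\le2r;\ u=1,\dots,h),$$

$$D_{j,v}=c_2+T_jv\,c_3+(T_jv)^2-\eta\,\big(c_0+T_j^{1/2}c_1\big)\qquad(r<j\le2r;\ v=\tfrac32,\tfrac52,\dots,h-\tfrac12).$$

Choose $i<j$ with $j>r$, an integer $\alpha$ with $1\le\alpha<h$, one of the values $v$, and $u=v\pm\frac12$. Select the four forms

$$B_{i,\alpha},\quad B_{i,\alpha+1},\quad B_{j,u},\quad D_{j,v}.$$

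There are $r(3r-1)(h-1)^2$ such choices.

First let $\eta=0$. Rescale as in Theorem II, with $S_1=T_i$ and $S_2=T_j$, and let $\tau\to\infty$. The forms $B$ have the limits (4) and (5), with $u_l$ replaced by $u$. After division by a positive factor, $D_{j',v'}$ tends to

$$w_2,\qquad w_2+v'w_3+v'^2,\qquad\text{or}\qquad v'^2,$$

according as $j'<j$, $j'=j$ or $j'>j$. The four limiting selected equations have the unique solution given by

$$w_2+w_3t+t^2=(t-u)(t-v),\qquad w_0+w_1t+w_2t^2=w_2(t-\alpha)(t-\alpha-1).$$

Here $w_0,w_2>0$, and no integer or half-integer lies strictly between $u$ and $v$. Every unselected limiting form is therefore positive. So for large $\tau$ the selected forms vanish at a single point, where all the others are positive. With $\tau$ fixed, this remains true for all the choices when $\eta>0$ is small enough.

In the four selected forms, the coefficients of $(c_0,c_1)$ are

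$$(1,\,T_i\alpha),\qquad(1,\,T_i(\alpha+1)),\qquad(1,\,T_ju),\qquad-\eta\,(1,\,T_j^{1/2}).$$

For large $\tau$ we have $T_i(\alpha+1)<T_j^{1/2}<T_ju$. Hence a combination of these vectors with four positive coefficients is zero. The same combination of the forms depends only on $(c_2,c_3)$, is nonnegative on the polyhedron, and vanishes there only at the point just found.

Intersect with a large simplex. The resulting polytope has at most $3rh+5$ facets, and its shadow on the plane of $(c_2,c_3)$ has at least $r(3r-1)(h-1)^2$ vertices. It remains to take $r=h=\lfloor\sqrt{(N-5)/3}\rfloor$. QED

**THEOREM VII.** — *For $k\ge1$ and $M\ge2k+1$,*

$$t_{2k}(M)\le2\binom{M-k}{k}-2k-1.$$

*For fixed $k$ and $M\to\infty$ this bound is asymptotically attained:*

$$t_{2k}(M)=\frac2{k!}M^k+O\big(M^{k-1/k}\big).$$

*For three elements, $M^2/3-O(M^{3/2})\le t_3(M)\le M^2/2$.*

*Demonstration.* — The polyhedron $E$ has dimension $p+1$ and at most $M$ facets. By the assumption on the rank, it contains no line. Each breakpoint of $g$ gives a vertex of the projection of $E$ on the plane of $(y,z)$. The preimage of that vertex is a face of $E$, and so contains a vertex of $E$. The tests are therefore at most as numerous as the vertices of $E$.

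Add an inequality $z\le Z$, with $Z$ above all these vertices. This gives a $(p+1)$-dimensional polytope with at most $M+1$ facets, and at least $p+1$ of its vertices are new. McMullen's theorem² now gives both upper bounds.

The lower bounds follow from Theorem I, applied with $N=M-2p$ to the polytopes of Theorems V and VI. QED

*Geometric interpretation.* — With a fixed even number of elements, the method can visit all but a vanishing proportion of the vertices of $E$, even when $E$ has asymptotically the greatest possible number of them.⁵ The worst case is asymptotic to $2M$ for two elements, to $M^2$ for four, and to $M^3/3$ for six.

*Corollary.* — *For a fixed number $2k$ of elements, the greatest number of tests with $n$ observations lies between*

$$\frac2{k!}n^k-O\big(n^{k-1/k}\big)\qquad\text{and}\qquad\binom{2n-k-1}{k}.$$

The lower bound follows from Theorems I and V with $N=n-2k$. For the upper bound, if $\min f=0$, then $E$ is a cone and has one vertex. Otherwise the map $(x,z)\mapsto(1/z,\,x/z)$ sends the vertices of $E$ to distinct vertices, with $\xi_0>0$, of the polyhedron

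$$|a_i\xi_0+b_{i1}\xi_1+\dots+b_{ip}\xi_p|\le1\qquad(1\le i\le n).$$

Being centrally symmetric and having a vertex, this polyhedron is a polytope. It has at most $2n$ facets, and at most half of its vertices have $\xi_0>0$. McMullen's theorem gives the bound.

For two elements, Cauchy's limit $4n$ is thereby reduced to $2n-2$, which is exact up to an additive constant. For $k\ge2$ the corollary gives the order $n^k$ in the number of observations, but leaves the constant of that count undetermined.

---

¹ A. Cauchy, *Bulletin de la Société Philomatique* (1824), 92–99; *Œuvres*, Ser. II, 2, 312–322; translated by R. J. Pulskamp (2010). That note describes the case $p=2$ and refers to a memoir of 1814 for more elements. Steps 1°–3° are the definition used here. In modern terms they are the parametric, or shadow vertex, method of S. Gass and T. Saaty, *Naval Res. Logist. Quart.* 2 (1955), applied one variable at a time, much as in K. H. Borgwardt, *The Simplex Method: A Probabilistic Analysis* (1987).

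² P. McMullen, The maximum numbers of faces of a convex polytope, *Mathematika* 17 (1970), 179–184. We use two cases. A $(2k+1)$-dimensional polytope with at most $N$ facets has at most $2\binom{N-k-1}{k}$ vertices. A four-dimensional one has at most $N(N-3)/2$.

³ N. Amenta and G. M. Ziegler, Deformed products and maximal shadows of polytopes, *Contemp. Math.* 223 (1999), 57–90. Extending examples of K. G. Murty (1980) and D. Goldfarb (1983), they showed that the largest shadow in fixed dimension $d$ has order $N^{\lfloor d/2\rfloor}$. Their polytopes are combinatorially products of polygons, with a segment when $d$ is odd. Such products have at most $2(N/k)^k$ vertices for $d=2k+1$, and at most $N^2/4$ for $d=4$. They also showed that the polars of four-dimensional cyclic polytopes, which attain McMullen's bound, have shadows of only linear size. For $d=3$ the constant $2$ was already known to be attained; see V. Kaibel, R. Mechtel, M. Sharir and G. M. Ziegler, *The simplex algorithm in dimension three*, arXiv:math/0309351.

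⁴ Without the involution $*$, the forms $A_{i,u}$ would come from the moment curve, which defines the cyclic polytopes. Reversing a path at each step of a slower one, which is the purpose of the alternating signs, is the idea of V. Klee and G. J. Minty (1972) and of the deformed products of note 3. B. Gärtner, C. Helbling, Y. Ota and T. Takahashi, *Large shadows from sparse inequalities*, arXiv:1308.2495, exposed all vertices of a Klee–Minty cube using a function with rapidly varying coefficients, as Theorem III does here. The additions here are that a group of inequalities serves in different positions $l$ for different selections, and that Theorem IV unites the resulting projections in one extra dimension.

⁵ In general position the tests form a monotone edge path. So in fixed odd dimension the longest monotone path also attains McMullen's bound asymptotically. The bound is attained exactly in dimension four (J. Pfeifle, Long monotone paths on simple 4-polytopes, *Israel J. Math.* 150 (2005)), but not in dimension six with nine facets (J. Pfeifle and G. M. Ziegler, On the monotone upper bound problem, *Experiment. Math.* 13 (2004)). Those results concern arbitrary monotone paths, which need not lie on the outline of a shadow.
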